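# Falling Short at the Top: PageRank and Monotone Rankings on Homophilic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how close a link analysis ranking can come to representing a minority in proportion to its size. In the biased preferential attachment model, we prove that no color-blind ranking that is monotone in a node's incoming link structure reaches statistical parity in any top fraction $x\in(0,1)$ of the nodes. We compute the best attainable share for every $x$. We then turn to PageRank, whose tail exponent is known to be the same in both communities. In a network of $N$ nodes, the minority share of its top $k$ converges to a single constant for all $1\ll k\ll N$. We identify this constant, bound it on both sides in closed form, and show that no damping factor brings it up to the minority's share of the total degree. As homophily becomes extreme, the best share over all damping factors tends to $r^2/(r^2+(1-r)^2)$, where $r$ is the minority's share of the population.

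## 1 Introduction

Rankings computed from links decide which pages, papers and people get seen. When a network grows by popularity and homophily, ranking by degree produces a glass ceiling: the minority's share of the top positions tends to zero [3].

Stoica, Litvak and Chaintreau [13] asked whether link analysis algorithms worsen or repair this effect. Their simulations show PageRank following the degree ranking over most positions and improving on it at the top, where they report that it can equalize representation. They connect this to a theorem of Antunes, Banerjee, Bhamidi and Pipiras [1], by which PageRank has the same tail exponent in both communities.

Equal exponents, however, do not say what fraction of the top positions the minority holds. Nor do they say whether another way of counting endorsements would do better. We therefore ask: *how much of the top of a ranking can a minority hold, if the ranking ignores color and never penalizes an endorsement? And how much does PageRank give it?*

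**Our contributions:**

- We prove that every monotone ranking underrepresents the minority at every linear cutoff, and we find the exact optimum over all such rankings. (Section 3.2)
- We prove that the minority share of the PageRank top $k$ has a limit $s(\eta)$, where $\eta$ is the damping factor. The limit is the same for all $k\to\infty$ with $k=o(N)$, including polynomial scales that local convergence does not reach. (Section 3.3)
- We bound $s(\eta)$ on both sides in closed form. For the parameters simulated in [13] and $\eta=0.85$, a 30% minority holds between 14% and 21% of the top. (Sections 3.3 and 4)
- We find the best damping factor, and we compute $s(\eta)$ exactly in the limit of strong homophily. (Section 5)

## 2 Background and related work

### 2.1 Background and modeling choices

Throughout, graphs are directed and every node has outdegree $d$.

**PageRank.** For a damping factor $\eta\in(0,1)$, put $\theta=\eta/d$. The PageRank [10] of a node $v$ in a graph with $N$ nodes is $(1-\eta)P_N(v)/N$, where

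$$P_N(v)=\sum_{\text{walks ending at }v}\theta^{\text{length}}.$$

The walk of length zero is included. We rank by $P_N$, which allows $\eta=1$ as well. In our model only the first node then has an infinite score.

**Monotone rankings.** The *cone* of $v$ is the subgraph induced by the nodes that have a directed path to $v$, rooted at $v$. A *score* $S$ is a function of the cone, with colors and node labels erased. We call $S$ *monotone* if:

1. adding a leaf to a cone that is a tree never lowers $S$;
2. a node with at least one incoming link scores higher than a node with none.

The first condition is a weak form of the score monotonicity axiom of [5]. The second excludes a pure lottery. Indegree, PageRank, Katz centrality, harmonic centrality, cone size and the length of the longest incoming path are all monotone. HITS is outside this class, because it also follows links forward.

We write $\operatorname{share}_N(S,k)$ for the minority fraction among the $k$ highest-scoring nodes. Nodes tied at the cutoff are counted proportionally, which is the average outcome of random tie-breaking.

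### 2.2 Related work on minorities in rankings

**PageRank on growing networks.** Banerjee and Olvera-Cravioto [4] found the tail exponent of PageRank in directed preferential attachment. The closest work to ours is [1], which treats several communities. It establishes the local limit, the common tail exponent, and the mean PageRank of each community, and it analyzes sampling by random walks. Our branching process, and the use of a Perron root to describe PageRank growth, come from these two papers.

Borgs, Henning, van der Hofstad and Litvak [6] study the undirected model, in which the exponent can depend on color. They also examine the minority's total PageRank mass. To our knowledge, neither the limiting composition of the top of the PageRank ranking nor a bound over all monotone rankings was known.

**Measuring and repairing bias.** Espín-Noboa et al. [7] measure minority representation under PageRank by simulation. Other work changes the random walk [15] or edits the graph [11] to meet a fairness target. Theorem 3.2 shows that, in this model, parity cannot be obtained by choosing a different monotone score.

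## 3 A theory of bias in monotone rankings

### 3.1 Model description and preliminaries

**The Biased Preferential Attachment Model.** Fix $r\in(0,1/2)$, $\rho\in(0,1)$ and an integer $d\ge1$. Nodes are red ($R$) or blue ($B$). Put $\pi_R=r$ and $\pi_B=1-r$. Let $\rho_{CC'}=1$ if $C=C'$, and $\rho_{CC'}=\rho$ otherwise. The graph $G_1$ is one node with $d$ loops. Given $G_n$:

- Node $n+1$ receives a color $\chi(n+1)$ drawn from $\pi$.
- It chooses $d$ targets independently, picking $v\le n$ with probability proportional to $\rho_{\chi(v)\chi(n+1)}\deg_n(v)$. Here $\deg_n$ is indegree plus outdegree in $G_n$.

This is the model of [3, 13], with the $d$ links drawn independently as in [1]. Let $\alpha_n$ be the red fraction of the total degree $2dn$. For $a\in[0,1]$ define

$$Z_R(a)=a+\rho(1-a),\qquad Z_B(a)=\rho a+1-a,\qquad \mu_C(a)=\frac{\pi_C}{2Z_C(a)},$$

$$m_{CC'}(a)=\rho_{CC'}\,\mu_{C'}(a),\qquad K_C(a)=m_{CR}(a)+m_{CB}(a).$$

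Given $G_n$, the expected number of links that $v$ receives from color $C'$ in the next step is

$$m_{\chi(v)C'}(\alpha_n)\,\deg_n(v)/n. \tag{1}$$

**Lemma 3.1.** *The equation $a=r/2+aK_R(a)$ has a unique solution $\alpha\in[0,1]$. It satisfies $0<\alpha<r$, $\mu_R(\alpha)<\mu_B(\alpha)$ and $K_R(\alpha)<1/2<K_B(\alpha)$. For some $\delta\in(0,1)$, almost surely $|\alpha_n-\alpha|\le n^{-\delta}$ for all large $n$.*

The equilibrium is known [3, 8]. We include a proof because we need the rate. From now on, $Z_C,\mu_C,m_{CC'},K_C$ without an argument are evaluated at $\alpha$.

**The limiting cone.** Let $T_C(t)$ be the following growing tree, started from a root of color $C$. A node $u$ with $j$ children has degree $d+j$, and it gains a child of color $C'$ at rate $(d+j)\,m_{\chi(u)C'}$. Let $\mathbb P_C$ be the law of the uncolored tree $T_C(\tau)$, where $\tau$ is an independent exponential variable of rate 1. This is the limiting law of the cone of a uniformly chosen node of color $C$ ([1, Theorem 4.3]; see Lemma A.1).

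### 3.2 No monotone ranking reaches parity

Define

$$b_C=\frac{dK_C}{1+dK_C},\qquad x_1=rb_R+(1-r)b_B.$$

Here $b_C$ is the limiting probability that a node of color $C$ has an incoming link. By Lemma 3.1, $b_R<x_1<b_B$.

**Theorem 3.2.** *For every $x\in(0,1)$, as $N\to\infty$,*

$$\sup_{S\text{ monotone}}\operatorname{share}_N(S,\lfloor xN\rfloor)\ \xrightarrow{\ \mathbb P\ }\ s^*(x)<r,$$

*where*

$$s^*(x)=\begin{cases}\dfrac{rb_R}{x_1},&x\le x_1,\\[2ex] \dfrac rx\left(b_R+(x-x_1)\dfrac{1-b_R}{1-x_1}\right),&x\ge x_1.\end{cases}$$

*The score $\mathbf 1\{\text{indegree}\ge1\}$ attains the limit for every $x$.*

The supremum is taken after the graph is drawn, so the score may be tailored to the network. The proof rests on one inequality. Call a set of finite rooted trees *increasing* if it is closed under adding leaves.

**Proposition 3.3.** *If $\mathcal U$ is increasing and does not contain the one-node tree, then*

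$$\mathbb P_R(\mathcal U)\le\frac{b_R}{b_B}\,\mathbb P_B(\mathcal U).$$

**Intuition:** A red node waits longer for its first link. Afterwards it gains links more slowly, and it gains them from redder nodes, which are slower themselves. A monotone score can never turn these delays into an advantage. The best it can do is to ignore everything after the first link.

### 3.3 Bias in PageRank: the share at the top

Fix $\eta\in(0,1]$ and consider the positive $2\times2$ matrix

$$Q=\operatorname{diag}(K_R,K_B)+\eta\,(m_{CC'}).$$

Let $\lambda>\lambda'$ be its eigenvalues. Let $\psi=(\psi_R,\psi_B)^\top$ be the positive right eigenvector for $\lambda$, scaled so that the all-ones vector $\mathbf 1$ satisfies $Q(\mathbf 1-\psi)=\lambda'(\mathbf 1-\psi)$. Put $\varphi=\psi_R/\psi_B$. The eigenvector equations show that $\varphi$ is the positive solution of

$$\rho\left(\frac{\mu_B}{\varphi}-\mu_R\varphi\right)=(\mu_B-\mu_R)\left(1+\frac{1-\rho}{\eta}\right),\quad\text{and}\quad\lambda=K_B+\eta(\mu_B+\rho\mu_R\varphi). \tag{2}$$

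**Lemma 3.4.** *Both $\varphi$ and $\lambda$ are strictly increasing in $\eta$. At $\eta=1$,*

$$\lambda=1,\qquad \varphi=\frac{1-r}{r}\cdot\frac{\alpha Z_R}{(1-\alpha)Z_B}<1.$$

*Hence $0<\varphi<1$ and $1/2<K_B<\lambda\le1$ for all $\eta\in(0,1]$.*

For the tree $T_C(t)$, let $Y(t)$ be the row vector whose $C'$ entry is the sum of $\theta^{\operatorname{depth}(u)}\deg(u)$ over the nodes $u$ of color $C'$. We show in Appendix A.3 that

$$W_C=\lim_{t\to\infty}e^{-\lambda t}\,Y(t)\psi$$

exists almost surely and in $L^2$, with $\mathbb EW_C=d\psi_C$.

**Theorem 3.5.** *If $k\to\infty$ and $k/N\to0$, then*

$$\operatorname{share}_N(\mathrm{PageRank},k)\ \xrightarrow{\ \mathbb P\ }\ s(\eta):=\frac{r\,\mathbb EW_R^{1/\lambda}}{r\,\mathbb EW_R^{1/\lambda}+(1-r)\,\mathbb EW_B^{1/\lambda}}.$$

We have no formula for these fractional moments, but their ratio can be confined to a short explicit interval.

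**Theorem 3.6.** *For all $d\ge1$ and $\eta\in(0,1]$,*

$$\frac{r}{1-r}\,\varphi^{1/\lambda}\ \le\ \frac{s(\eta)}{1-s(\eta)}\ \le\ \frac{r}{1-r}\,\varphi. \tag{3}$$

Neither bound depends on $d$, and the two coincide at $\eta=1$.

**Intuition:** The PageRank score of node $v$ grows like $(N/v)^\lambda$ times a copy of $W_{\chi(v)}$. The exponent is shared because the cone of a red node eventually contains blue nodes and grows with them. The ground lost before then is never recovered, and it lowers the mean of $W_R$ by the factor $\varphi$. Relative to its mean, $W_R$ is also more variable than $W_B$, which helps red nodes reach the top. This gives the lower bound. The upper bound says that the extra variability can at most raise $\varphi^{1/\lambda}$ to $\varphi$.

## 4 Numerical size of the bias

The table evaluates our formulas at the parameters simulated in [13], namely $r=0.3$ and $d=6$. The intervals come from (3) and are rounded outward.

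| $\rho$ | Best monotone ranking, $x\le x_1$ | Degree share $\alpha$ | $s(1)$ | $s(0.85)$ |
|---|---|---|---|---|
| 0.1 | 29.5% | 28.3% | 15.8% | 14.1–15.1% |
| 0.3 | 29.0% | 26.7% | 17.9% | 16.3–17.2% |
| 0.5 | 29.1% | 26.7% | 21.1% | 19.7–20.5% |

The best monotone ranking comes close to parity, but it is nearly a lottery. PageRank removes the glass ceiling while leaving a large gap.

These numbers are limits, and they do not contradict simulations with $N=1000$. Our proof has an error term of order $(k/N)^{\lambda-\lambda'}$, and $\lambda-\lambda'\approx0.27$ in the middle row at $\eta=0.85$. Convergence may therefore be slow.

## 5 Damping: a path to fairness?

A larger damping factor lets a red node collect more credit from distant blue nodes. The next result shows how far this can go.

**Corollary 5.1.**

1. *For every $\eta\in(0,1)$,*
$$0<s(\eta)<s(1)=\frac{\alpha Z_R}{\alpha Z_R+(1-\alpha)Z_B}<\alpha<r.$$
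*Moreover $s(\eta)=O(\eta)$ as $\eta\to0$.*

2. *As $d\to\infty$, the odds $s(\eta)/(1-s(\eta))$ converge to the lower bound in (3).*

3. *For fixed $r$, $d$ and $\eta\in(0,1]$,*
$$\lim_{\rho\to0}\frac{s(\eta)}{1-s(\eta)}=\frac r{1-r}\,\varphi_0^{\,2/(1+\eta)},$$
*where $\varphi_0\in(0,1)$ solves*
$$\frac1{\varphi_0}-\varphi_0=\frac{1+\eta}{2\eta}\cdot\frac{1-2r}{r(1-r)}.$$
*In particular, $s(1)\to r^2/(r^2+(1-r)^2)$.*

As $\rho\to0$, both $K_R$ and $K_B$ tend to $1/2$, so the two degree exponents merge. One might expect parity to return. Instead the minority's odds are squared at best. With $\eta=0.85$, a 10% minority holds about 0.94% of the top in this limit. The order of limits matters here: $N\to\infty$ comes first, and $\lambda-\lambda'$ vanishes with $\rho$.

## 6 Conclusions and future directions

In biased preferential attachment, monotone use of incoming links is incompatible with statistical parity. PageRank gives the minority a positive share of the top, but for every damping factor this share is below the minority's share of the total degree.

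Three questions remain. First, the optimum in Theorem 3.2 uses ties, and we do not know the best share as $x\to0$ among strictly increasing scores. Second, Theorem 3.2 concerns cutoffs proportional to $N$; smaller cutoffs are treated here only for PageRank. Third, both bounds in (3) increase with $\eta$, but we have not shown that $s(\eta)$ itself does.

## A Appendix

### A.1 Asymptotics of the model

Let $\mathcal F_n$ denote the history up to time $n$.

**Proof of Lemma 3.1.** Put $F(a)=r/2+aK_R(a)$. The definitions give

$$aK_R(a)+(1-a)K_B(a)=\tfrac12. \tag{4}$$

Hence $1-F(a)=(1-r)/2+(1-a)K_B(a)$. For $0<a<1$ it follows that $F(a)-a=\tfrac12a(1-a)H(a)$, where

$$H(a)=\frac ra-\frac{1-r}{1-a}-2\big(K_B(a)-K_R(a)\big)$$

and

$$2\big(K_B(a)-K_R(a)\big)=(1-\rho)\left(\frac{1-r}{Z_B(a)}-\frac r{Z_R(a)}\right).$$

The last expression increases in $a$. So $H'<0$, and $H$ decreases from $+\infty$ to $-\infty$. It has a unique zero $\alpha$, which is simple. Also $F(0)>0$ and $F(1)<1$, so $\alpha$ is the only fixed point of $F$.

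Since $(1-r)Z_R(r)-rZ_B(r)=\rho(1-2r)>0$, we have $H(r)<0$ and so $\alpha<r$. Then $H(\alpha)=0$ gives $K_B>K_R$, which is equivalent to $\mu_B>\mu_R$. By (4), $K_R<1/2<K_B$.

The function $(F(a)-a)/(\alpha-a)$ extends to a continuous positive function on $[0,1]$. It is therefore at least some $\gamma\in(0,1/4]$. Let $\zeta_{n+1}$ be the red fraction of the $2d$ units of degree added at step $n+1$. Then

$$\alpha_{n+1}-\alpha_n=\frac{\zeta_{n+1}-\alpha_n}{n+1},\qquad \mathbb E[\zeta_{n+1}\mid\mathcal F_n]=F(\alpha_n).$$

Consequently

$$\mathbb E(\alpha_{n+1}-\alpha)^2\le\Big(1-\frac{2\gamma}{n+1}\Big)\mathbb E(\alpha_n-\alpha)^2+\frac1{(n+1)^2},$$

which gives $\mathbb E(\alpha_n-\alpha)^2=O(n^{-2\gamma})$.

Take an integer $\ell>1/\gamma$ and set $n_i=i^\ell$. By Chebyshev's inequality and Borel–Cantelli, almost surely $|\alpha_{n_i}-\alpha|\le n_i^{-\gamma/2}$ for large $i$. Between $n_i$ and $n_{i+1}$, the sequence moves by $O(1/i)$. Thus any positive $\delta<\min(\gamma/2,1/\ell)$ works. ∎

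**Proof of Lemma 3.4.** In the first equation of (2), the left side strictly decreases in $\varphi$ and the right side strictly decreases in $\eta$. So $\varphi$ increases with $\eta$, and by the second equation so does $\lambda$.

Write $\alpha_R=\alpha$ and $\alpha_B=1-\alpha$, and let $y_C=\alpha_CZ_C/\pi_C$. The equilibrium equation gives $1-K_C=\pi_C/(2\alpha_C)$. Therefore

$$\sum_{C'}m_{CC'}y_{C'}=Z_C/2=(1-K_C)\,y_C.$$

At $\eta=1$, then, $y$ is a positive eigenvector of $Q$ with eigenvalue 1. Finally $y_R<y_B$, because $\alpha<r$ and $Z_R<Z_B$. ∎

We need the local limit within windows of birth times.

**Lemma A.1.** *Let $0\le a<b\le1$, and let $\mathcal A$ be a set of finite colored rooted trees. Then*

$$\frac1n\#\{an<v\le bn:\ \text{the colored cone of }v\text{ in }G_n\text{ lies in }\mathcal A\}\ \xrightarrow{\ \mathbb P\ }\ \sum_C\pi_C\int_a^b\mathbb P\big(T_C(\log(1/y))\in\mathcal A\big)\,dy.$$

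**Proof.** Take distinct nodes $u,v$ with $u/n\to y$ and $v/n\to y'$, where $y,y'\in(0,1]$. Follow their cones from birth, for as long as these are disjoint trees with at most $M$ nodes in total. Each member $w$ then has degree $d$ plus its number of children.

Given $\mathcal F_j$, consider the event that node $j+1$ has color $C'$ and sends exactly one link into the cones, to $w$. Its probability is

$$m_{\chi(w)C'}(\alpha_j)\deg_j(w)/j+O_M(j^{-2}).$$

Node $j+1$ sends two or more links into the cones with probability $O_M(j^{-2})$. The younger of $u,v$ joins the cone of the older with probability $O_M(1/n)$, and its color is independent of the past.

Compare this with two independent copies of the limiting tree, observed at times $\log(j/u)$ and $\log(j/v)$. The one-step transition probabilities differ by $O_M\big((|\alpha_j-\alpha|+1/j)/j\big)$. By Lemma 3.1, the expected sum of these errors over $\min(u,v)\le j\le n$ tends to zero.

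The limiting tree does not explode, since its total birth rate is at most a constant times its size. Letting $M\to\infty$, the two cones converge in total variation to independent trees of ages $\log(1/y)$ and $\log(1/y')$, with root colors drawn from $\pi$.

By bounded convergence, the mean of the normalized count tends to the stated limit, and its variance tends to zero. ∎

### A.2 A detailed analysis of monotone rankings

**Proof of Proposition 3.3.** We build $T_R$ and $T_B$ from the same randomness. Index potential nodes by finite sequences of positive integers, so that $uj$ is the $j$-th child of $u$. Give each such child an independent rate-1 exponential variable $E_{uj}$ and an independent uniform variable $U_{uj}$.

The child $uj$ is born a time $E_{uj}/((d+j-1)K_{\chi(u)})$ after its previous sibling, or after $u$ if $j=1$. It is blue if and only if $U_{uj}\le m_{\chi(u)B}/K_{\chi(u)}$. We have

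$$\frac{m_{RB}}{K_R}=\frac{\rho\mu_B}{\mu_R+\rho\mu_B}<\frac{\mu_B}{\rho\mu_R+\mu_B}=\frac{m_{BB}}{K_B}.$$

By induction on depth, every node that is blue in $T_R$ is blue in $T_B$. Since $K_R<K_B$, every waiting time in $T_R$ is at least the corresponding one in $T_B$.

Let $\tau_C$ be the time at which $T_C$ enters $\mathcal U$. The root must have a child by then, so

$$\tau_C=\frac{E_1}{dK_C}+\tau_C'.$$

Here $E_1$ belongs to the root's first child, and $\tau_C'$ is independent of $E_1$. With time measured from that first birth, $T_R$ is always a rooted subtree of $T_B$. As $\mathcal U$ is increasing, $\tau_R'\ge\tau_B'$. Finally,

$$\mathbb P_C(\mathcal U)=\mathbb P(\tau_C\le\tau)=\mathbb Ee^{-\tau_C}=b_C\,\mathbb Ee^{-\tau_C'},$$

and the claim follows. ∎

**Proof of Theorem 3.2.** Let $\Delta_N$ be the $\ell^1$ distance between the empirical law of (color, uncolored cone) and the law $\pi_C\mathbb P_C(\cdot)$. Lemma A.1 gives convergence at each tree. The limit is a probability measure on a countable set, so $\Delta_N\to0$ in probability.

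Put $s_1=rb_R/x_1$. Proposition 3.3 is equivalent to

$$r\,\mathbb P_R(\mathcal U)\le s_1\big(r\,\mathbb P_R(\mathcal U)+(1-r)\,\mathbb P_B(\mathcal U)\big).$$

Let $S$ be monotone and $k=\lfloor xN\rfloor$. Suppose first that at least $k$ nodes have incoming links. The score $y$ at the cutoff then exceeds the score of the one-node tree. So the trees in $\{S>y\}$, and those in $\{S\ge y\}$, form sets to which the proposition applies.

For each of the two corresponding sets of nodes, the number of red members is at most $s_1$ times its size plus $2N\Delta_N$. The top $k$, with proportional ties, is a convex combination of these two sets. Hence

$$\operatorname{share}_N(S,k)\le s_1+2N\Delta_N/k,$$

uniformly in $S$. In this case the indicator score gives the red fraction among the nodes with incoming links, which tends to $s_1$.

Suppose instead that fewer than $k$ nodes have incoming links. Every monotone score then selects all of them, together with a proportional part of the remaining nodes, which are tied. This gives the second formula for $s^*(x)$. The two formulas agree at $x=x_1$.

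Finally, $s_1<r$ because $b_R<x_1$. On $[x_1,1]$, the function $x(r-s^*(x))$ is affine, positive at $x_1$ and zero at 1. So $s^*(x)<r$ for all $x<1$. ∎

### A.3 A detailed analysis of PageRank

In this subsection, implicit constants depend only on $r,\rho,d,\eta$, unless a subscript indicates otherwise.

**The limit $W_C$.** View each unit of degree of a node $u$ as a *particle*, with color $\chi(u)$ and weight $\theta^{\operatorname{depth}(u)}\le1$. Particles evolve independently. At rate $m_{CC'}$, a particle of color $C$ and weight $w$ creates one copy of itself and $d$ particles of color $C'$ and weight $\theta w$.

The vector $Y(t)$ of total weights therefore has drift $Y(t)Q$, and $e^{-\lambda t}Y(t)\psi$ is a martingale. A particle of weight $w$ causes jumps of size $O(w)$ in $Y$, and $w^2\le w$. So the expected quadratic variation of the martingale is

$$O\Big(\int_0^\infty e^{-2\lambda t}\,\mathbb E[Y(t)\psi]\,dt\Big)=O\Big(\int_0^\infty e^{-\lambda t}dt\Big)<\infty.$$

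It converges almost surely and in $L^2$. Let $\xi_C$ be the limit when we start from one particle of color $C$ and weight 1. Then $\mathbb E\xi_C=\psi_C$, and $W_C$ is a sum of $d$ independent copies of $\xi_C$.

**The finite graph.** Fix $v\ge2$. Let $w(u)$ be the sum of $\theta^{\text{length}}$ over all paths from $u$ to $v$. Then $w(v)=1$ and $w(u)=0$ for $u<v$. If $u>v$ has targets $t_1,\dots,t_d$, then $w(u)=\theta\sum_iw(t_i)$. By induction, $w\le1$.

Let $Y_j=Y_j(v)$ be the row vector whose $C$ entry is the sum of $w(u)\deg_j(u)$ over nodes $u\le j$ of color $C$. Splitting degrees into outgoing and incoming links gives

$$Y_N\mathbf 1=dP_N(v)+(P_N(v)-1)/\theta.$$

So PageRank orders the nodes $v\ge2$ exactly as $Y_N(v)\mathbf 1$ does.

Let $e_C$ denote the unit row vectors. If node $j+1$ has targets $t_1,\dots,t_d$, then

$$Y_{j+1}-Y_j=\sum_{i=1}^dw(t_i)\big(e_{\chi(t_i)}+\eta\,e_{\chi(j+1)}\big).$$

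This increment has $\ell^1$ norm at most $2d$. Write $Q(a)$ for the matrix $Q$ with $a$ in place of $\alpha$. By (1),

$$Y_{j+1}=Y_j\big(I+Q(\alpha_j)/j\big)+\Delta_j,\qquad \mathbb E[\Delta_j\mid\mathcal F_j]=0,\qquad\mathbb E[|\Delta_j|^2\mid\mathcal F_j]=O(|Y_j|/j). \tag{5}$$

**Lemma A.2.** *Let $2\le n_0\le v\le n\le N$, and let $\mathcal E$ be the event that $|\alpha_j-\alpha|\le j^{-\delta}$ for all $j\ge n_0$. Then*

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,(Y_N\mathbf 1)^2\big]=O\big((N/v)^{2\lambda}\big), \tag{6}$$

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\big|(n/N)^\lambda Y_N\mathbf 1-Y_n\psi\big|\Big]=O\Big((n/v)^\lambda\big[n^{-\delta}+(v/n)^{\lambda/2}+(n/N)^{\lambda-\lambda'}\big]\Big). \tag{7}$$

**Proof.** Let $J_j$ be the indicator that $|\alpha_i-\alpha|\le i^{-\delta}$ for $n_0\le i\le j$. It is $\mathcal F_j$-measurable, nonincreasing in $j$, and at least $\mathbf 1_{\mathcal E}$. Put $M_j=Y_j\psi$, which is comparable to $|Y_j|$. Since $Q(\cdot)$ is Lipschitz, (5) gives

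$$\mathbb E[J_{j+1}M_{j+1}]\le\big(1+\lambda/j+O(j^{-1-\delta})\big)\,\mathbb E[J_jM_j],$$

$$\mathbb E[J_{j+1}M_{j+1}^2]\le\big(1+\lambda/j+O(j^{-1-\delta})\big)^2\,\mathbb E[J_jM_j^2]+O\big(\mathbb E[J_jM_j]/j\big).$$

We have $M_v=O(1)$. The first recursion gives $\mathbb E[J_jM_j]=O((j/v)^\lambda)$. The second then gives

$$\mathbb E[J_NM_N^2]=O\Big((N/v)^{2\lambda}+\sum_{j\ge v}(N/j)^{2\lambda}(j/v)^\lambda/j\Big)=O\big((N/v)^{2\lambda}\big),$$

which proves (6).

For (7), let $\Phi_j=\prod_{i=j}^{N-1}(I+Q/i)$. As $\det Q>0$, we have $0<\lambda'<\lambda$. Our scaling of $\psi$ gives

$$\Phi_j\mathbf 1=(N/j)^\lambda\big(1+O(1/j)\big)\psi+O\big((N/j)^{\lambda'}\big).$$

Iterating (5) shows that, on $\mathcal E$,

$$Y_N\mathbf 1=Y_n\Phi_n\mathbf 1+\sum_{j=n}^{N-1}J_j\,Y_j\frac{Q(\alpha_j)-Q}{j}\Phi_{j+1}\mathbf 1+\sum_{j=n}^{N-1}J_j\,\Delta_j\Phi_{j+1}\mathbf 1.$$

We bound the three terms in turn.

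- The first differs from $(N/n)^\lambda Y_n\psi$ by an amount whose expected absolute value on $\mathcal E$ is $O\big((N/v)^\lambda[1/n+(n/N)^{\lambda-\lambda'}]\big)$.
- The second has $L^1$ norm $O\big(\sum_{j\ge n}j^{-1-\delta}(N/v)^\lambda\big)=O\big(n^{-\delta}(N/v)^\lambda\big)$.
- The third is a sum of martingale differences. Its second moment is $O\big(\sum_{j\ge n}(N/j)^{2\lambda}(j/v)^\lambda/j\big)=O\big((N/v)^{2\lambda}(v/n)^\lambda\big)$.

Multiplying by $(n/N)^\lambda$ proves (7). ∎

**Proof of Theorem 3.5.** For $z>0$, let $\operatorname{top}_C(z)$ count the nodes $v\ge2$ of color $C$ with $(k/N)^\lambda Y_N(v)\mathbf 1>z$. We claim that

$$\operatorname{top}_C(z)/k\ \xrightarrow{\ \mathbb P\ }\ \pi_C\,z^{-1/\lambda}\,\mathbb EW_C^{1/\lambda}. \tag{8}$$

Fix $\varepsilon\in(0,1)$ and an integer $L>1/\varepsilon$. Set $n_0=\lfloor\varepsilon k\rfloor$ and $n=Lk$. Then $n\le N$ for large $N$, and $\mathbb P(\mathcal E)\to1$ by Lemma 3.1.

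*Old and young nodes.* Nodes $v\le\varepsilon k$ contribute at most $\varepsilon$ to the left side of (8). By (6), the expected contribution on $\mathcal E$ of the nodes $v>k/\varepsilon$ is

$$O\Big(\frac1{kz^2}\sum_{v>k/\varepsilon}(k/v)^{2\lambda}\Big)=O\big(z^{-2}\varepsilon^{2\lambda-1}\big).$$

This is where we use $\lambda>1/2$.

*The remaining nodes.* For $\varepsilon k<v\le k/\varepsilon$, (7) gives

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\big|(k/N)^\lambda Y_N(v)\mathbf 1-L^{-\lambda}Y_n(v)\psi\big|\Big]\le O_\varepsilon(L^{-\lambda/2})+o(1).$$

Fix $h\in(0,z)$. By Markov's inequality, the expected number of these nodes for which $\mathcal E$ holds and the difference exceeds $h$ is at most $k\big(O_{\varepsilon,h}(L^{-\lambda/2})+o(1)\big)$.

The vector $Y_n(v)$ is a function of the colored cone of $v$ in $G_n$. So Lemma A.1 applies. For any $z'>0$, the number of these nodes with color $C$ and $L^{-\lambda}Y_n(v)\psi>z'$, divided by $k$, converges in probability to

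$$\pi_C\int_\varepsilon^{1/\varepsilon}\mathbb P\big(L^{-\lambda}Y(\log(L/y))\psi>z'\big)\,dy,$$

where $Y$ belongs to $T_C$. As $L\to\infty$, this tends to

$$\pi_C\int_\varepsilon^{1/\varepsilon}\mathbb P(W_C>z'y^\lambda)\,dy,$$

since atoms of $W_C$ affect only countably many $y$.

Apply this with $z'=z\pm h$. After $N\to\infty$, let $L\to\infty$, then $h\to0$, then $\varepsilon\to0$. The identity $\int_0^\infty\mathbb P(W_C>zy^\lambda)\,dy=z^{-1/\lambda}\mathbb EW_C^{1/\lambda}$ now gives (8).

*Conclusion.* Since $1\le1/\lambda<2$, the moments in (8) are finite and positive. Let $z_0$ be the value at which the two limits in (8) sum to 1. Fix $h\in(0,z_0)$. With probability tending to one, and apart from node 1, the top $k$ contains every node counted at level $z_0+h$ and only nodes counted at level $z_0-h$. Letting $h\to0$ proves the theorem. ∎

### A.4 Comparing the two communities

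Put $p=1/\lambda\in[1,2)$. Theorem 3.6 states that

$$\varphi^p\le\frac{\mathbb EW_R^p}{\mathbb EW_B^p}\le\varphi.$$

We write $\preceq$ for stochastic order. Within any sum below, the summands are independent.

**The upper bound.** For a nonnegative variable $X$, let $\widehat X$ be its size-biased version, defined by $\mathbb Ef(\widehat X)=\mathbb E[Xf(X)]/\mathbb EX$. We use three standard rules [2]:

- To size-bias a mixture, reweight its components by their means and size-bias each.
- To size-bias an independent sum, choose a summand with probability proportional to its mean and size-bias it.
- To size-bias an independent product, size-bias each factor.

We also use the following inequality, an instance of the bivariate characterization of likelihood ratio order [12]. For $0\le\theta\le1$,

$$X+\theta\widehat X\ \preceq\ \widehat X+\theta X. \tag{9}$$

To check it, take independent copies $X_1,X_2$ of $X$ and a bounded increasing $f$. Then

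$$(X_1-X_2)\big(f(X_1+\theta X_2)-f(X_2+\theta X_1)\big)\ge0,$$

and taking expectations gives (9).

Now give every particle a clock of the common rate $K_B$. When it rings, a particle of color $C$ reproduces with offspring color $C'$ with probability $m_{CC'}/K_B$, and otherwise does nothing. Conditioning on the first ring gives

$$\xi_C\overset d=e^{-\lambda\sigma}\,\Xi_C,\qquad \Xi_C=\begin{cases}\xi_C+\xi_C'+\theta W_{C'}&\text{with probability }m_{CC'}/K_B,\quad C'\in\{R,B\},\\ \xi_C&\text{with probability }1-K_C/K_B.\end{cases} \tag{10}$$

Here $\sigma$ is an independent exponential variable of rate $K_B$, $\xi_C'$ is a copy of $\xi_C$, and $W_{C'}$ is a sum of $d$ copies of $\xi_{C'}$.

Iterate (10), starting from the constants $\psi_C$. Regard each ring as starting a new generation. The $n$-th iterate is then the conditional expectation of $\xi_C$ given the first $n$ generations, so the iterates converge to $\xi_C$ in $L^2$. Every iterate has mean $\psi_C$.

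We show that each step of the iteration preserves the pair of relations

$$\xi_R\preceq\xi_B,\qquad\widehat\xi_R\preceq\widehat\xi_B. \tag{11}$$

They hold at the start, since $\varphi<1$. They imply $W_R\preceq W_B$ and $\widehat W_R\preceq\widehat W_B$, because $\widehat W_C$ is $\widehat\xi_C$ plus $d-1$ copies of $\xi_C$. The law of $\sigma$ does not depend on the color. It therefore suffices to prove $\Xi_R\preceq\Xi_B$ and $\widehat\Xi_R\preceq\widehat\Xi_B$.

For the first relation, note that $m_{BR}\le m_{RR}$. Couple the outcome $C'=R$ of $\Xi_B$ with part of the outcome $C'=R$ of $\Xi_R$. The outcome $C'=B$ of $\Xi_B$ dominates every outcome of $\Xi_R$, so it can be coupled with the rest.

For the second relation, the size-biasing rules express $\widehat\Xi_C$ as the following mixture.

| Component | Unnormalized weight |
|---|---|
| $\widehat\xi_C$ | $K_B-K_C$ |
| $A_{CC'}=\widehat\xi_C+\xi_C+\theta W_{C'}$ | $2m_{CC'}$ |
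| $D_{CC'}=\xi_C+\xi_C'+\theta\widehat W_{C'}$ | $\eta\,m_{CC'}\psi_{C'}/\psi_C$ |

By the eigenvector equation, the $D$ components have total weight $\lambda-K_C$. All weights thus sum to $K_B+\lambda$ for both colors. Couple the two mixtures as follows.

1. Pair $A_{BR}$, of weight $2\rho\mu_R$, with part of $A_{RR}$, of weight $2\mu_R$. By (11), $A_{RR}\preceq A_{BR}$.
2. Pair $D_{BR}$, of weight $\eta\rho\mu_R\varphi$, with part of $D_{RR}$, of weight $\eta\mu_R$. By (11), $D_{RR}\preceq D_{BR}$.
3. Pair $D_{BB}$ with some of the unused weight of $D_{RR}$ and $D_{RB}$, both of which it dominates. Enough weight remains because $\lambda-K_R>\lambda-K_B$.
4. Pair $A_{BB}$ with everything that is left. By (11), it dominates $\widehat\xi_R$, $A_{RR}$ and $A_{RB}$. Inequality (9) with $X=\xi_B$ gives $D_{BB}\preceq A_{BB}$, so it also dominates $D_{RR}$ and $D_{RB}$.

Thus (11) holds for every iterate. For each iterate, since $p\ge1$,

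$$\mathbb EW_R^p=d\psi_R\,\mathbb E\widehat W_R^{\,p-1}\le d\psi_R\,\mathbb E\widehat W_B^{\,p-1}=\varphi\,\mathbb EW_B^p.$$

As $p<2$, convergence in $L^2$ carries this inequality to the limit. ∎

**The lower bound.** Put $X_C=W_C/(d\psi_C)$, which has mean 1. We prove that $X_B$ is smaller than $X_R$ in convex order, written $X_B\le_{\rm cx}X_R$. Applying this to $x^p$ gives $\mathbb EW_R^p\ge\varphi^p\,\mathbb EW_B^p$.

Let $t_i$ and $C_i$ be the birth times and colors of the root's children. Let $X^{(i)}$ be the normalized limits of their subtrees. Then

$$X_C=\sum_i\theta e^{-\lambda t_i}\frac{\psi_{C_i}}{\psi_C}X^{(i)}. \tag{12}$$

Indeed, "$\ge$" follows from Fatou's lemma. Both sides have mean 1, because children of color $C'$ arrive with mean intensity $d\,m_{CC'}e^{K_Ct}$. So equality holds almost surely.

Iterating (12) from the constant 1 gives the conditional expectations of $X_C$ given the first $n$ generations of nodes. These converge to $X_C$ in $L^2$. It is therefore enough to show that one step of (12) preserves $X_B\le_{\rm cx}X_R$.

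The root's degree is a Yule process of rate $K_C$ started from $d$. By Kendall's representation [9], there is a Gamma$(d,1)$ variable $\Gamma$ such that, given $\Gamma$, the $t_i$ form a Poisson process of intensity $\Gamma K_Ce^{K_Ct}dt$. Given $\Gamma$, the terms of (12) hence form a Poisson process of intensity $\Gamma\nu_C$, where for $f(0)=0$,

$$\int f\,d\nu_C=\sum_{C'}m_{CC'}\int_0^\infty e^{K_Ct}\,\mathbb Ef\Big(\theta e^{-\lambda t}\frac{\psi_{C'}}{\psi_C}X_{C'}\Big)dt=\frac1d\,\mathbb E\,\frac{f(g_CX_{I_C})}{g_C}. \tag{13}$$

In the last expression,

$$g_C=\theta e^{-\lambda\sigma_C}\frac{\psi_{I_C}}{\psi_C},\qquad \mathbb P(I_C=C')=\frac{\eta\,m_{CC'}\psi_{C'}}{(\lambda-K_C)\psi_C},$$

and $\sigma_C$ is exponential of rate $\lambda-K_C$. The variables $\sigma_C$, $I_C$ and $(X_R,X_B)$ are independent.

Couple the two colors so that $\sigma_R\le\sigma_B$. The odds of $I_R=B$ are $\rho^2$ times the odds of $I_B=B$, so we can also arrange that $I_R=B$ implies $I_B=B$. Since $\psi_R<\psi_B$,

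$$g_R\ge\theta e^{-\lambda\sigma_R}\ge\theta e^{-\lambda\sigma_B}\ge g_B.$$

For each possible pair $(I_R,I_B)$, the induction hypothesis gives $X_{I_B}\le_{\rm cx}X_{I_R}$. If $f$ is convex and $f(0)=0$, then $f(gx)/g$ is convex in $x$ and nondecreasing in $g$. By (13),

$$\int f\,d\nu_B\le\int f\,d\nu_R \tag{14}$$

for all such $f$ with $|f(x)|=O(x+x^2)$.

Let $\Lambda_R,\Lambda_B$ be independent driftless subordinators with Lévy measures $\nu_R,\nu_B$. Fix $\gamma>0$ and put $L_u=\Lambda_R(u)+\Lambda_B(\gamma-u)$ for $0\le u\le\gamma$. For a convex function $F$ with bounded second derivative,

$$\frac d{du}\mathbb EF(L_u)=\int f_u\,d\nu_R-\int f_u\,d\nu_B,\qquad f_u(x)=\mathbb E\big[F(L_u+x)-F(L_u)\big].$$

The function $f_u$ is convex and vanishes at zero, so the derivative is nonnegative by (14). Such functions $F$ determine the convex order. Hence $\Lambda_B(\gamma)\le_{\rm cx}\Lambda_R(\gamma)$.

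The law of $\Gamma$ is the same for both colors. Averaging over $\gamma=\Gamma$ completes the induction, and with it the proof of Theorem 3.6. ∎

### A.5 The effect of damping and homophily

**Proof of Corollary 5.1.**

*Part 1.* At $\eta=1$ the bounds in (3) coincide, and Lemma 3.4 gives the formula for $s(1)$. This is less than $\alpha$ because $Z_R<Z_B$. For $\eta<1$, the lower bound in (3) gives $s(\eta)>0$. The upper bound and the strict monotonicity of $\varphi$ give $s(\eta)<s(1)$. Finally, (2) implies

$$\varphi\le\frac{\eta\rho\mu_B}{(1-\rho)(\mu_B-\mu_R)},$$

so $s(\eta)=O(\eta)$.

*A criterion for Parts 2 and 3.* Let $V_C=\mathbb EX_C^2$. Strassen's theorem [14] says that variables in convex order admit a martingale coupling. We may thus assume $\mathbb E[X_R\mid X_B]=X_B$, which gives $\mathbb E(X_R-X_B)^2=V_R-V_B$. Since $\|X_B\|_p\ge1$,

$$1\le\frac{\mathbb EX_R^p}{\mathbb EX_B^p}\le\big(1+\sqrt{V_R-V_B}\big)^p.$$

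So the ratio of the odds to the lower bound in (3) tends to 1 whenever $V_R-V_B\to0$. The Poisson representation of (12) gives

$$V_C=1+\frac1d+\frac{\eta^2}{d}\sum_{C'}\frac{m_{CC'}}{2\lambda-K_C}\Big(\frac{\psi_{C'}}{\psi_C}\Big)^2V_{C'}. \tag{15}$$

*Part 2.* The matrix $Q$ does not depend on $d$. As $d\to\infty$, (15) therefore gives $V_R,V_B\to1$.

*Part 3.* As $\rho\to0$, the decreasing function $H$ of Appendix A.1 converges pointwise to $2r/a-2(1-r)/(1-a)$. Hence $\alpha\to r$, and both $\mu_C$ and $K_C$ tend to $1/2$.

Let $\varphi_1$ be the value of $\varphi$ at $\eta=1$. By Lemma 3.4, $\varphi_1\to r/(1-r)$. Dividing the first equation of (2) by its instance at $\eta=1$ gives

$$\frac{\mu_B}\varphi-\mu_R\varphi=\Big(\frac{\mu_B}{\varphi_1}-\mu_R\varphi_1\Big)\frac{1+(1-\rho)/\eta}{2-\rho}.$$

Thus $\varphi\to\varphi_0$ and $\lambda\to(1+\eta)/2$.

The coefficient matrix in (15) then tends to $\eta^2/(d(1+2\eta))$ times the identity. This factor is at most $1/3$, so $V_R$ and $V_B$ have the same finite limit. The criterion gives the stated formula. At $\eta=1$ we have $\varphi_0=r/(1-r)$, so the limiting odds are $r^2/(1-r)^2$. ∎
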